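\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{float}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\begin{document}

\title{Unbiased Markov chain Monte Carlo under optimal tail conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two Markov chains coupled with a lag of one step can be used to remove the burn-in bias of Markov chain Monte Carlo (MCMC) averages. If the test function has $2+\eta$ moments and the meeting time has tails of order $n^{-\kappa}$, the usual estimator is known to have finite variance when $\kappa>2+4/\eta$. We show that this condition cannot be relaxed for that estimator, and we propose a modification, based on the same coupled kernel, which has finite variance and finite expected cost when $\kappa>2+2/\eta$. More generally, for a test function with $p$ moments it has all moments of order below $\kappa p/(\kappa+p-1)$, whereas the existing bound is $\kappa p/(\kappa+p)$. These results are optimal: no unbiased procedure that simulates from the kernels at finite expected cost can guarantee a moment of order $\kappa p/(\kappa+p-1)$. A version of the estimator that uses neither $\eta$ nor $\kappa$ has finite variance over the whole range $\kappa>2+2/\eta$, and asymptotically matches the efficiency of standard MCMC there. We apply the results to pseudo-marginal algorithms.
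\end{abstract}

\section{Introduction}

\subsection{Context}\label{sec:context}

An MCMC average started outside of stationarity is a biased estimator of the integral $\pi(h)$, and averaging over parallel runs does nothing to reduce this bias. \citet{glynn2014} showed how to remove it with couplings. \citet{jacob2020} turned the idea into a general method for MCMC, in which two chains are run with a lag until they meet at a random time $\tau$. Their analysis assumes that $\tau$ has geometric tails. This is restrictive for samplers designed for intractable likelihoods, since pseudo-marginal chains \citep{andrieu2009} are often only polynomially ergodic \citep{andrieu2015}.

Polynomial tails were treated by \citet{middleton2020}. Suppose that $\Prob(\tau>n)\le Kn^{-\kappa}$ and that $h$ has bounded moments of order $p=2+\eta$ along the chain. Their Theorem~1 states that the estimator of \citet{jacob2020} is unbiased, with finite variance and finite expected cost, if
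\begin{equation}\label{eq:old}
\kappa>2+4/\eta .
\end{equation}
To our knowledge, the best general result obtained since is that of \citet[Theorem~11]{douc2023}. Under assumptions on chains started from $\pi$, they obtain finite moments of every order $s\geq1$ below
\begin{equation}\label{eq:scirc}
s_\circ:=\frac{\kappa p}{\kappa+p}.
\end{equation}
For $s=2$ this is again \eqref{eq:old}, and they point out that it is more demanding than their condition for a central limit theorem. Finer results are available for particular classes, such as independent Metropolis--Hastings \citep{deligiannidis2024} and contractive couplings \citep{papp2026}.

A second line of work applies randomized truncation \citep{mcleish2011,rhee2015} to chains coupled with increasingly long lags; see \citet{agapiou2018} and \citet{kahale2022}, the latter of whom also obtains asymptotic efficiency. These methods need control of the coupling at long lags. When the chains start from a fixed point and are driven by common random maps, a union bound over consecutive lags provides such control, and the condition of \citet{kahale2022} then holds for $\kappa>2+2/\eta$. However, couplings used in MCMC, such as maximal couplings obtained by rejection sampling, are typically defined on pairs of states only and do not come in this form.

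We determine here what can be achieved in the general setting of \citet{middleton2020}, with an arbitrary coupled kernel and a tail bound at lag one only. The answer is governed by the exponent
\begin{equation}\label{eq:sstar}
s_\star:=\frac{\kappa p}{\kappa+p-1},\qquad\text{that is,}\qquad 1-\frac1{s_\star}=\Big(1-\frac1p\Big)\Big(1-\frac1\kappa\Big).
\end{equation}
Theorem~\ref{thm:validity} gives an unbiased estimator with finite expected cost and all moments of order below $s_\star$. In particular \eqref{eq:old} is replaced by
\begin{equation}\label{eq:new}
\kappa>2+2/\eta .
\end{equation}
Theorem~\ref{thm:lower} shows that no simulation-based estimator can guarantee the moment of order $s_\star$, so that \eqref{eq:new} is also necessary. Proposition~\ref{prop:sharp} shows that the usual estimator has to be modified to go beyond \eqref{eq:old}. Theorem~\ref{thm:efficiency} shows that under \eqref{eq:new} the bias can be removed with no asymptotic loss of efficiency, and without knowing $\eta$ or $\kappa$. Section~\ref{sec:pm} covers drift conditions and pseudo-marginal algorithms. The proofs are in the appendix.

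\subsection{Clipped estimators from coupled Markov chains}\label{sec:construction}

Let $\pi$ be a probability measure on a Polish space $\mathcal Z$, let $P$ be a $\pi$-invariant Markov kernel, and let $h:\mathcal Z\to\mathbb R$ be $\pi$-integrable. Let $\bar P$ be a kernel on $\mathcal Z\times\mathcal Z$ such that $\bar P((z,\tilde z),\cdot)$ is a coupling of $P(z,\cdot)$ and $P(\tilde z,\cdot)$. We use the same pair of chains as \citet{middleton2020}. The states $Z_0$ and $\tilde Z_0$ are independent with law $\pi_0$, then $Z_1\sim P(Z_0,\cdot)$, and $(Z_n,\tilde Z_{n-1})_{n\ge1}$ is a Markov chain with kernel $\bar P$. Thus $Z_n$ and $\tilde Z_n$ both have law $\pi_n:=\pi_0P^n$. We write
\[
\tau:=\inf\{n\ge1:Z_n=\tilde Z_{n-1}\},\qquad \Delta_n(f):=f(Z_n)-f(\tilde Z_{n-1}).
\]
For integers $0\le k\le m$ and $M:=m-k+1$, the usual estimator is
\begin{equation}\label{eq:H}
H_{k:m}=\frac1M\sum_{t=k}^m h(Z_t)+\sum_{n=k+1}^{\tau-1}\min\Big(1,\frac{n-k}{M}\Big)\Delta_n(h).
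\end{equation}

The second sum is large when one chain sticks at a state where $|h|$ is large, because that value is counted again at every step until the meeting. We therefore let only a clipped version of $h$ enter this sum, with a clipping level that grows with time. The bias due to the excess of $h$ over that level is removed separately, by occasionally running the first chain for longer.

Set $n_\ell:=2^\ell(m+1)$ for $\ell\ge0$, and consider the consecutive windows
\[
I_0:=\{k,\dots,m\},\qquad I_\ell:=\{n_{\ell-1},\dots,n_\ell-1\},\quad\ell\ge1.
\]
Define the averages and weights
\[
A_\ell(f):=\frac1{|I_\ell|}\sum_{t\in I_\ell}f(Z_t),\qquad
w_\ell(n):=\frac{|\{t\in I_\ell:t<n\}|}{|I_\ell|},
\]
and let $v_\ell:=w_{\ell-1}-w_\ell$ for $\ell\geq1$. The numbers $v_\ell(n)$ are non-negative. For each $n$ at most two of them are non-zero, and their sum is $w_0(n)$, which is the weight appearing in \eqref{eq:H}.

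Given a non-decreasing \emph{clipping function} $a:[1,\infty)\to(0,\infty)$, let
\[
a_\ell:=a(n_\ell),\qquad h_\ell:=\max\{-a_\ell,\min(h,a_\ell)\},\qquad e_\ell:=h-h_\ell .
\]
Let $L$ be a non-negative integer, independent of the chains, with
\begin{equation}\label{eq:q}
\Prob(L=\ell)=q_\ell:=\frac{2^{-\ell}}{(\log_2n_\ell)^2},\qquad\ell\ge1,
\end{equation}
and the remaining mass at zero. The proposed estimator is
\begin{equation}\label{eq:G}
G_{k:m}:=A_0(h)+B+R,\qquad
B:=\sum_{n=k+1}^{\tau-1}\sum_{\ell\ge1}v_\ell(n)\Delta_n(h_\ell),\qquad
R:=\frac{A_L(e_L)-A_{L-1}(e_L)}{q_L},
\end{equation}
with $R:=0$ when $L=0$. If $|h|\le a_1$ everywhere, then $G_{k:m}=H_{k:m}$.

\begin{algorithm}[H]
\caption{\textbf{Clipped unbiased estimator $G_{k:m}$.}\label{alg:G}}
\begin{enumerate}
\item \textsf{Draw $L$ according to \eqref{eq:q}.}
\item \textsf{Draw $Z_0,\tilde Z_0$ independently from $\pi_0$, draw $Z_1\sim P(Z_0,\cdot)$, and set $n=1$.}
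\item \textsf{While $Z_n\ne\tilde Z_{n-1}$, draw $(Z_{n+1},\tilde Z_n)\sim\bar P((Z_n,\tilde Z_{n-1}),\cdot)$ and increase $n$ by one.}
\item \textsf{Set $\tau=n$. While $n<n_L-1$, draw $Z_{n+1}\sim P(Z_n,\cdot)$ and increase $n$ by one.}
\item \textsf{Output $G_{k:m}$ as in \eqref{eq:G}.}
\end{enumerate}
\end{algorithm}

Each ingredient is familiar on its own. Truncation at a level that grows with the sample size is classical, and is used in importance sampling by \citet{ionides2008}. The term $R$ is a single-term estimator in the sense of \citet{rhee2015}, applied to ergodic averages as in \citet{mcleish2011}. Level probabilities of order $2^{-\ell}\ell^{-2}$ appear in \citet{kahale2022}. The gain comes from the way the bias is divided between $B$ and $R$.

We count one unit for a draw from $P$ and two for a draw from $\bar P$. The cost of Algorithm~\ref{alg:G} is then $T=2(\tau-1)+\max(1,n_L-\tau)$. Since $m\le T\le2\tau+n_L$, we have
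\begin{equation}\label{eq:cost}
m\le\E[T]\le2\E[\tau]+(m+1)\Big(1+\sum_{\ell\ge1}\frac1{(\ell+\log_2(m+1))^2}\Big).
\end{equation}

\subsection{Validity under heavier polynomial tails}

The following are Assumptions 1--3 of \citet{middleton2020}, with the restrictions $p>2$ and \eqref{eq:old} removed.

\begin{assumption}\label{ass:moment}
We have $\pi_n(h)\to\pi(h)$, and there are $p>1$ and $D<\infty$ such that $\pi_n(|h|^p)\le D$ for all $n\ge0$.
\end{assumption}

\begin{assumption}\label{ass:tail}
There are $\kappa>1$ and $K<\infty$ such that $\Prob(\tau>n)\le Kn^{-\kappa}$ for all $n\ge1$.
\end{assumption}

\begin{assumption}\label{ass:faithful}
Almost surely, $Z_n=\tilde Z_{n-1}$ for all $n\ge\tau$.
\end{assumption}

The exponent in \eqref{eq:sstar} satisfies $\max(1,s_\circ)<s_\star<\min(p,\kappa)$. Our main result is proved in Appendix~\ref{app:validity}.

\begin{thm}\label{thm:validity}
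Suppose that Assumptions \ref{ass:moment}--\ref{ass:faithful} hold, and let $a(x)=\lambda x^{(\kappa-1)/p}$ for some $\lambda>0$. Then for all $0\le k\le m$, the estimator $G_{k:m}$ is unbiased for $\pi(h)$, its expected cost is finite, and
\[
\E\big[|G_{k:m}|^s\big]<\infty\qquad\text{for all }\ 1\le s<s_\star=\frac{\kappa p}{\kappa+p-1}.
\]
In particular, if $p=2+\eta$ with $\eta>0$ and $\kappa>2+2/\eta$, then $G_{k:m}$ has finite variance.
\end{thm}

For a given $\kappa>2$, the number of moments of $h$ needed beyond the second is halved, from $4/(\kappa-2)$ to $2/(\kappa-2)$. For a test function with three moments, the requirement $\kappa>6$ becomes $\kappa>4$. Unbiasedness itself holds for all $p,\kappa>1$, whereas \eqref{eq:scirc} gives integrability only when $1/p+1/\kappa<1$.

\begin{remark}
The proof uses neither the independence of $Z_0$ and $\tilde Z_0$ nor the Markov property of the pair. Theorem~\ref{thm:validity} thus holds for any coupling of two copies of the chain that satisfies the three assumptions.
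\end{remark}

\subsection{Optimality of the tail condition}\label{sec:optimality}

One might hope to obtain Theorem~\ref{thm:validity} for $H_{k:m}$ itself by a finer analysis. The next result, proved in Appendix~\ref{app:sharp}, rules this out.

\begin{prop}\label{prop:sharp}
For all $p,\kappa>1$ there exist $(\pi_0,P,\bar P)$ and $h$ satisfying Assumptions \ref{ass:moment}--\ref{ass:faithful} such that $\E[|H_{k:m}|^{s_\circ}]=\infty$ for all $0\le k\le m$. In particular, if $p=2+\eta$ and $\kappa\le2+4/\eta$, then $\E[H_{k:m}^2]=\infty$ for every choice of $k$ and $m$.
\end{prop}

We now turn to arbitrary estimators. A \emph{simulation-based estimator} is a randomized procedure that makes a random number $N$ of calls and then returns a real number $S$. Each call requests a fresh draw from $\pi_0$, from $P(z,\cdot)$ or from $\bar P((z,\tilde z),\cdot)$. The type and arguments of each call, the decision to stop and the output are measurable functions of the earlier answers and of auxiliary random variables. The procedure may depend on $h$ and on $p,\kappa,D,K$, but it learns about the kernels only through its calls. This definition allows arbitrary lags, restarts, splitting of trajectories, randomized truncation and adaptive tuning. The following result is proved in Appendix~\ref{app:lower}.

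\begin{thm}\label{thm:lower}
Let $p,\kappa>1$. There exist constants $D,K$, a function $h$ on $\{0,1,2,\dots\}$ and a family of triples $(\pi_0,P,\bar P)$ on this space, all satisfying Assumptions \ref{ass:moment}--\ref{ass:faithful} with these constants, with the following property. If a simulation-based estimator satisfies $\E[N]<\infty$ and $\E[S]=\pi(h)$ for every member of the family, then
\[
\E\big[|S|^{s_\star}\big]=\infty
\]
for some member of the family.
\end{thm}

No uniformity of the cost or of the moments over the family is assumed. Together, Theorems \ref{thm:validity} and \ref{thm:lower} show that Assumptions \ref{ass:moment}--\ref{ass:faithful} guarantee unbiased estimation with finite expected cost and a finite moment of order $s\geq1$ if and only if $s<s_\star$. For $p=2+\eta$, they guarantee it with finite variance if and only if $\kappa>2+2/\eta$. The examples behind both negative results are independence samplers with unbounded weights, coupled through common draws.

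\subsection{Efficiency without knowledge of the tails}\label{sec:efficiency}

The clipping function of Theorem~\ref{thm:validity} involves $p$ and $\kappa$, which are seldom known. For finite variance, a single clipping function suffices.

Assumptions \ref{ass:tail} and \ref{ass:faithful} imply that $\pi_n$ converges in the total variation distance $\tv{\mu-\nu}:=\sup_A|\mu(A)-\nu(A)|$. In this subsection we take the limit to be $\pi$, as it is for an ergodic sampler. This loses no generality, since the limit is $P$-invariant and, by Assumption~\ref{ass:moment}, gives $h$ the integral $\pi(h)$. Let
\[
\rho(n):=\sum_{j>n}\Prob(\tau>j).
\]
The bound $\tv{\pi_n-\pi}\le\rho(n)$ is known \citep{jacob2020,biswas2019}. We need the stronger fact that $\rho$ also controls the dependence along the chain, uniformly in time.

\begin{prop}\label{prop:mixing}
Under Assumptions \ref{ass:tail} and \ref{ass:faithful}, for all $t,n\ge0$,
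\[
\int\pi_t(dz)\tv{P^n(z,\cdot)-\pi}\le2\rho(n).
\]
\end{prop}

The proof is in Appendix~\ref{app:mixing}. The chain is thus $\beta$-mixing at rate $n^{1-\kappa}$. Condition \eqref{eq:new} can be written $(\kappa-1)(1-2/p)>1$, which for this rate is the classical condition of \citet{ibragimov1962} for the central limit theorem.

Following \citet{glynn1992}, we measure the inefficiency $\mathrm{IF}$ of an unbiased estimator by the product of its expected cost and its variance. The benchmark is the asymptotic variance of standard MCMC,
\[
V_{\mathrm{as}}:=\Var_\pi[h(Z_0)]+2\sum_{n\ge1}\mathrm{Cov}_\pi\big(h(Z_0),h(Z_n)\big),
\]
where the subscript indicates that $Z_0\sim\pi$. A copy of $B$ costs $2\tau-1$ units whatever the value of $m$, so it is cheap to average several of them. Let $B^{(1)}=B$, let $B^{(2)},\dots,B^{(J)}$ be copies computed from independent pairs of chains, and set
\[
G^J_{k:m}:=A_0(h)+\frac1J\sum_{j=1}^JB^{(j)}+R .
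\]

\begin{thm}\label{thm:efficiency}
Let $a(x)=\lambda\,2^{\sqrt{\log_2x}}$ for some $\lambda>0$. Suppose that Assumptions \ref{ass:moment}--\ref{ass:faithful} hold with $p=2+\eta$ and $\kappa>2+2/\eta$, for some $\eta>0$.
\begin{enumerate}
\item[(i)] For all $0\le k\le m$ and $J\ge1$, the estimator $G^J_{k:m}$ is unbiased for $\pi(h)$, and its variance and expected cost are finite.
\item[(ii)] The series defining $V_{\mathrm{as}}$ converges absolutely. If $m\to\infty$ with $k/m\to0$ and $J=\lceil m/\log m\rceil$, then
\[
\mathrm{IF}\big[G^J_{k:m}\big]\longrightarrow V_{\mathrm{as}}.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:efficiency}. For comparison, the efficiency bound of \citet[Proposition~1]{middleton2020} requires a drift condition corresponding to $\kappa>6$, even for bounded $h$, together with a moment condition on the drift function. Theorem~\ref{thm:efficiency} needs no drift condition, and for bounded $h$ it needs only $\kappa>2$. A central limit theorem for $H_{k:m}$ as $m\to\infty$ is given by \citet{douc2023}. Such a limit does not control the variance at any finite $m$, which is the relevant quantity when many independent copies are averaged.

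\section{Drift conditions and pseudo-marginal MCMC}\label{sec:pm}

\subsection{Guarantees without clipping}

In the example of Proposition~\ref{prop:sharp}, the initial distribution puts too much mass on sticky states. When a drift condition excludes this, the usual estimator attains the exponent $s_\star$ as well. The proof of the next result is in Appendix~\ref{app:drift}.

\begin{prop}\label{prop:drift}
Suppose that Assumptions \ref{ass:moment} and \ref{ass:faithful} hold and that $\E[\tau^\kappa]<\infty$ for some $\kappa>1$. Suppose also that there are a measurable function $W:\mathcal Z\to[0,\infty)$ and a constant $b\geq0$ such that $\pi_0(W)<\infty$ and
\[
PW\le W-|h|^p+b .
\]
Then $\E[H_{k:m}]=\pi(h)$ and $\E[|H_{k:m}|^{s_\star}]<\infty$ for all $0\le k\le m$.
\end{prop}

The endpoint $s_\star$ is reached here because $\E[\tau^\kappa]<\infty$ is slightly stronger than Assumption~\ref{ass:tail}. As an illustration, consider the polynomial drift condition $PV\le V-dV^\alpha+b_V\ind_C$ with $\pi_0(V)<\infty$, and suppose that $\E[\tau^{1/(1-\alpha)}]<\infty$. This moment bound is established in the proof of Theorem~2 of \citet{middleton2020}, under the hypotheses of that theorem. If $\alpha>1/2$ and $|h|$ is bounded by a multiple of $V^{\alpha-1/2}$, we can take $p=\alpha/(\alpha-1/2)$ and $W$ proportional to $V$. This gives $s_\star=2$, so under Assumptions \ref{ass:moment} and \ref{ass:faithful} the variance of $H_{k:m}$ is finite.

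\subsection{Guarantees for coupled pseudo-marginal kernels}

A pseudo-marginal chain has states $z=(\theta,w)$, where $w$ is the ratio of an unbiased likelihood estimate to the exact likelihood. Let $\bar g_\theta$ be the density of this ratio, so that the target is $\pi(\theta,w)=\pi(\theta)w\bar g_\theta(w)$. In the coupled kernel of \citet[Algorithm~3]{middleton2020}, the proposed parameters are maximally coupled, a single likelihood estimate is used when they coincide, and the acceptance steps share one uniform variable. Their Assumptions 6 and 7, which come from \citet{andrieu2015}, are as follows.

\begin{assumption}\label{ass:pm}
The posterior density $\pi(\theta)$ is positive and continuously differentiable, with
\[
\lim_{|\theta|\to\infty}\frac{\theta}{|\theta|}\cdot\nabla\log\pi(\theta)=-\infty,\qquad
\limsup_{|\theta|\to\infty}\frac{\theta}{|\theta|}\cdot\frac{\nabla\pi(\theta)}{|\nabla\pi(\theta)|}<0 .
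\]
The proposal is a random walk whose increment density is symmetric, bounded, and bounded away from zero on compact sets. The map $\theta\mapsto\bar g_\theta$ is weakly continuous, and for some $a'>0$ and $b'>1$,
\[
\operatorname*{ess\,sup}_\theta\int\max(w^{-a'},w^{b'})\,\bar g_\theta(w)\,dw<\infty .
\]
\end{assumption}

Fix $\kappa\in(1,b')$. Under Assumption~\ref{ass:pm}, Proposition~2 of \citet{middleton2020} provides a polynomial drift condition with $\alpha=1-1/\kappa$ towards a set $C=\{|\theta|\le\theta_{\max}\}\times[\underline w,\overline w]$. Consider the further conditions:
\begin{itemize}
\item[(a)] the rejection probability is less than one at every state;
\item[(b)] $\int_{\underline w}^{\overline w}w\,\bar g_\theta(w)\,dw>0$ for some $|\theta|\le\theta_{\max}$;
\item[(c)] $\pi_0$ has compact support and a bounded density with respect to $\pi$.
\end{itemize}
Under these conditions, the same proposition and its proof, together with their Theorem~2, show that $P$ is irreducible and aperiodic and that Assumption~\ref{ass:tail} holds with exponent $\kappa$.

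\begin{cor}\label{cor:pm}
Let $\pi(|h|^{2+\eta})<\infty$ for some $\eta>0$. Suppose that Assumption~\ref{ass:pm} holds with $b'>2+2/\eta$, and that (a)--(c) hold for some $\kappa\in(2+2/\eta,b')$. Then both conclusions of Theorem~\ref{thm:efficiency} hold for the coupled pseudo-marginal kernel.
\end{cor}

Indeed, (c) and invariance bound $d\pi_n/d\pi$ uniformly in $n$. Together with ergodicity this gives Assumption~\ref{ass:moment}, and Assumption~\ref{ass:faithful} holds by construction. The same route through the results of \citet{middleton2020} requires $b'>2+4/\eta$ for finite variance, and $b'>6$ for the efficiency bound.

\section{Conclusion}

A moment bound of order $p$ on the test function and a tail bound of order $\kappa$ on the meeting time allow unbiased estimation, at finite expected cost, with all moments of order below $\kappa p/(\kappa+p-1)$, and in general with no more. Reaching this limit requires no new coupling. It is enough to clip the bias correction and to randomize the length of one chain. In the range where a finite variance can be guaranteed, it comes with no asymptotic loss relative to standard MCMC.

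Our results are theoretical. The scale $\lambda$ plays no role in them but will affect performance at finite $m$, and we have not studied its choice. The lower bound concerns procedures that access the kernels by simulation, so it leaves room for methods that exploit further analytical knowledge of a particular target.

\appendix

\section{Appendix}

Throughout, $c$ stands for a finite positive constant that need not be the same at each occurrence.

\subsection{Proof of Theorem \ref{thm:validity}}\label{app:validity}

We begin with a lemma that holds for every clipping function. For $\ell\ge1$, write
\[
R_\ell:=A_\ell(e_\ell)-A_{\ell-1}(e_\ell).
\]
Since $L$ is independent of the chains,
\begin{equation}\label{eq:Rmoment}
\E[|R|^s]=\sum_{\ell\ge1}q_\ell^{1-s}\,\E[|R_\ell|^s],\qquad s\ge1 .
\end{equation}

\begin{lem}\label{lem:unbiased}
Under Assumptions \ref{ass:moment}--\ref{ass:faithful},
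\begin{equation}\label{eq:Bbound}
|B|\le\sum_{n\ge1}\sum_{\ell\ge1}v_\ell(n)|\Delta_n(h_\ell)|\le\Gamma:=2\tau\min\Big(1,\frac\tau M\Big)\,a\big(4\max(\tau,m+1)\big).
\end{equation}
If moreover $\E[\Gamma]<\infty$ and $\E[|R|]<\infty$, then $\E[G_{k:m}]=\pi(h)$.
\end{lem}

\begin{proof}
Let $U_\ell$ be uniform on $I_\ell$. As the windows are consecutive, $U_{\ell-1}<U_\ell$, and
\[
v_\ell(n)=\Prob(U_{\ell-1}<n\le U_\ell).
\]
If $v_\ell(n)>0$ and $\ell\ge2$, then $n>\min I_{\ell-1}=n_\ell/4$. Also $n_1=2(m+1)$. Hence $v_\ell(n)>0$ implies $n_\ell\le4\max(n,m+1)$ for all $\ell\geq1$. We have $|\Delta_n(h_\ell)|\le2a(n_\ell)\ind\{n<\tau\}$ by Assumption~\ref{ass:faithful}, and $\sum_\ell v_\ell(n)=w_0(n)\le\min(1,n/M)$. This proves \eqref{eq:Bbound}.

Since $v_\ell(n)=0$ for $n\le k$ and $\Delta_n(h_\ell)=0$ for $n\ge\tau$, we can write $B=\sum_{\ell\ge1}B_\ell$, where $B_\ell:=\sum_{n\ge1}v_\ell(n)\Delta_n(h_\ell)$ is a finite sum. Because $\tilde Z_{n-1}$ has law $\pi_{n-1}$, telescoping gives
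\[
\E[B_\ell]=\sum_{n\ge1}\Prob(U_{\ell-1}<n\le U_\ell)\{\pi_n(h_\ell)-\pi_{n-1}(h_\ell)\}
=\E[A_\ell(h_\ell)]-\E[A_{\ell-1}(h_\ell)].
\]
As $h_\ell+e_\ell=h$, it follows that
\[
\E[B_\ell]+\E[R_\ell]=\E[A_\ell(h)]-\E[A_{\ell-1}(h)].
\]
By \eqref{eq:Bbound}, by \eqref{eq:Rmoment} with $s=1$ and by Fubini's theorem, $\E[B]=\sum_\ell\E[B_\ell]$ and $\E[R]=\sum_\ell\E[R_\ell]$, both series being absolutely convergent. Therefore $\E[G_{k:m}]=\lim_{\ell}\E[A_\ell(h)]$, which equals $\pi(h)$ by Assumption~\ref{ass:moment}.
\end{proof}

We now prove the theorem. The expected cost is finite by \eqref{eq:cost}, since $\kappa>1$. Put $\gamma:=(\kappa-1)/p$, so that $s_\star=\kappa/(1+\gamma)$, and fix $1\le s<s_\star$. Then $s<p$ and $s(1+\gamma)<\kappa$. We bound the three terms in \eqref{eq:G}.

First, $\E[|A_0(h)|^p]\le D$ by Jensen's inequality.

Second, $\Gamma\le c\tau^{1+\gamma}$. By Assumption~\ref{ass:tail}, $\tau$ has all moments of order below $\kappa$, so $\E[|B|^s]\le\E[\Gamma^s]<\infty$.

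Third, $|e_\ell|\le|h|\ind\{|h|>a_\ell\}$, so that
\begin{equation}\label{eq:excess}
\sup_{t\geq0}\pi_t(|e_\ell|^r)\le Da_\ell^{r-p},\qquad 1\le r\le p .
\end{equation}
Minkowski's inequality gives $\E[|R_\ell|^s]\le2^sDa_\ell^{s-p}$. Using $q_\ell^{-1}\le n_\ell(\log_2n_\ell)^2$ in \eqref{eq:Rmoment}, we obtain
\[
\E[|R|^s]\le c\sum_{\ell\ge1}(\log_2n_\ell)^{2(s-1)}\,n_\ell^{\,s-1-\gamma(p-s)} .
\]
Since $1+\gamma p=\kappa$, the exponent of $n_\ell$ equals $s(1+\gamma)-\kappa<0$. As $n_\ell$ grows geometrically, the series converges.

Hence $\E[|G_{k:m}|^s]<\infty$, and Lemma~\ref{lem:unbiased} gives $\E[G_{k:m}]=\pi(h)$. Finally, for $p=2+\eta$ the inequality $s_\star>2$ reads $\kappa\eta>2+2\eta$, which is \eqref{eq:new}. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

The following samplers are used here and in the next subsection. Let $\mu$ be a probability distribution with full support on $\{0,1,2,\dots\}$ such that $c_\mu:=\sum_j2^j\mu(j)<\infty$. From a state $z$, the kernel $P_\mu$ draws $Y\sim\mu$ and an independent uniform variable $U$ on $[0,1]$. It moves to $Y$ if $U\le2^{Y-z}$ and stays at $z$ otherwise. This is an irreducible and aperiodic independence sampler with target
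\[
\pi^\mu(j)=2^j\mu(j)/c_\mu .
\]
The kernel $\bar P_\mu$ uses the same pair $(Y,U)$ for both chains, so Assumption~\ref{ass:faithful} holds. Part (i) of the next lemma is a known property of this coupling; see \citet{roberts2011} and \citet{deligiannidis2024}.

\begin{lem}\label{lem:imh}
Let $\alpha_j:=\sum_i\mu(i)\min(1,2^{i-j})$, so that $2^{-j}\le\alpha_j\le c_\mu2^{-j}$.
\begin{enumerate}
\item[(i)] From two distinct states with maximum $j$, the number of steps until the chains meet is geometric with success probability $\alpha_j$. Before they meet, one chain remains at $j$ and the other remains below $j$.
\item[(ii)] If $\pi_0\le c_1\pi^\mu$ and $\pi^\mu(|h|^p)\le c_2$, then Assumption~\ref{ass:moment} holds with $D=c_1c_2$.
\item[(iii)] If $\pi_0(j)+\mu(j)\le c_32^{-\kappa j}$ for all $j$, then Assumption~\ref{ass:tail} holds with $K$ depending only on $c_3$ and $\kappa$.
\end{enumerate}
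\end{lem}

\begin{proof}
(i) The chain at $j$ accepts with probability $\alpha_j$. If it does, the lower chain accepts too, and they meet at $Y$. If it rejects, then $Y<j$, so the lower chain stays below $j$.

(ii) By invariance $\pi_n\le c_1\pi^\mu$ for all $n$, and $\pi_n(j)\to\pi^\mu(j)$ for each $j$. The claim follows by dominated convergence.

(iii) We have $\pi_1(j)\le\pi_0(j)+\mu(j)$, so $\Prob(\max(Z_1,\tilde Z_0)=j)\le2c_32^{-\kappa j}$. By (i), for $n\ge1$,
\[
\Prob(\tau>n+1)\le2c_3\sum_{j\geq0}2^{-\kappa j}e^{-n2^{-j}}\le2c_3n^{-\kappa}\sup_{x\in[1,2]}\sum_{i\in\mathbb Z}(2^ix)^\kappa e^{-2^ix},
\]
and the supremum is finite.
\end{proof}

To prove the proposition, take $\mu(j)\propto2^{-(\kappa+1)j}$, so that the target $\pi=\pi^\mu$ satisfies $\pi(j)\propto2^{-\kappa j}$. Let $\pi_0=(\delta_0+\pi)/2$ and
\[
h(0)=0,\qquad h(j)=2^{\kappa j/p}j^{-1/s_\circ},\quad j\ge1 .
\]
Then $\pi(h^p)=c\sum_jj^{-p/s_\circ}<\infty$ because $s_\circ<p$. By Lemma~\ref{lem:imh}, all three assumptions hold.

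Since $h(j)\to\infty$ and $h(j-1)/h(j)\to2^{-\kappa/p}$, there is $\varrho<1$ such that $\max_{i<j}h(i)\le\varrho h(j)$ for all large $j$. Consider the disjoint events
\[
E_j:=\{\tilde Z_0=j,\ Z_0=Z_1=0,\ \tau>2^j\}.
\]
By Lemma~\ref{lem:imh}(i), for large $j$,
\[
\Prob(E_j)=\pi_0(j)\pi_0(0)\mu(0)(1-\alpha_j)^{2^j-1}\ge c2^{-\kappa j}.
\]
Fix $k\le m$ and let $j$ be large, with $2^j>m$. On $E_j$ we have $\tilde Z_{n-1}=j>Z_n$ for $1\le n<\tau$. Hence $A_0(h)\le h(j)$, and $\Delta_n(h)\le-(1-\varrho)h(j)$ for all such $n$. The weights in \eqref{eq:H} are non-negative and equal one for $n>m$. So, on $E_j$ and for large $j$,
\[
H_{k:m}\le h(j)-(1-\varrho)(2^j-m)h(j)\le-c\,2^jh(j).
\]
Since $(1+\kappa/p)s_\circ=\kappa$, we have $(2^jh(j))^{s_\circ}=2^{\kappa j}/j$. Therefore $\E[|H_{k:m}|^{s_\circ}]\ge c\sum_{j\ge j_0}1/j=\infty$ for some $j_0$. For $p=2+\eta$, the inequality $s_\circ\le2$ is equivalent to $\kappa\le2+4/\eta$. \qed

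\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write $s:=s_\star>1$ and $\gamma:=(\kappa-1)/p$, so that $s(1+\gamma)=\kappa$. The proof uses Baire's theorem to obtain uniform bounds on part of the family, and then sums two-point comparisons over all scales.

\paragraph{The family.}
Let $\Omega$ be the compact metrizable space of binary sequences $\omega=(\omega_j)_{j\ge1}$ with the product topology. Set $\epsilon_j:=2^{-\kappa j-2}$ and
\[
\mu_\omega(j):=(1+\omega_j)\epsilon_j\quad(j\ge1),\qquad\mu_\omega(0):=1-\sum_{j\ge1}\mu_\omega(j)\ge\frac12 .
\]
The member indexed by $\omega$ is $(\delta_0,P_{\mu_\omega},\bar P_{\mu_\omega})$. We denote its target by $\pi^\omega$ and the corresponding expectation by $\E_\omega$. The normalizing constant $c_\omega:=c_{\mu_\omega}$ satisfies
\[
1\le c_\omega\le\bar c:=1+\sum_{j\ge1}2^{(1-\kappa)j}.
\]
Hence $\delta_0\le2\bar c\,\pi^\omega$ and $\pi^\omega(j)\le2^{(1-\kappa)j}$. The test function is
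\[
h(0)=0,\qquad h(j)=2^{\gamma j}j^{-1/s},\quad j\ge1 .
\]
Then $\pi^\omega(h^p)\le\sum_jj^{-p/s}<\infty$ because $s<p$. By Lemma~\ref{lem:imh}, the three assumptions hold with $D$ and $K$ independent of $\omega$.

Let $x_j:=2^jh(j)$. Then
\begin{equation}\label{eq:diverge}
\epsilon_jx_j^s=\frac1{4j},\qquad\frac{x_{j+1}}{x_j}\to2^{1+\gamma}>2 .
\end{equation}
The function $\psi(\omega):=\pi^\omega(h)=c_\omega^{-1}\sum_j\mu_\omega(j)x_j$ is non-negative and bounded on $\Omega$. Let $\omega^j$ denote $\omega$ with coordinate $j$ flipped. If $\omega_j=0$, then $c_{\omega^j}=c_\omega+\epsilon_j(2^j-1)$, and so
\[
\psi(\omega^j)-\psi(\omega)=\frac{\epsilon_j\{x_j-(2^j-1)\psi(\omega)\}}{c_{\omega^j}} .
\]
Since $h(j)\to\infty$, there is $j_0$ such that, for all $j>j_0$ and all $\omega\in\Omega$,
\begin{equation}\label{eq:separation}
|\psi(\omega^j)-\psi(\omega)|\ge\frac{\epsilon_jx_j}{2\bar c}\qquad\text{and}\qquad x_{j+1}\ge2x_j .
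\end{equation}

\paragraph{Reduction to independent draws.}
Any call can be answered from one fresh draw from $\mu_\omega$ and one uniform variable, by a rule that does not involve $\omega$. Let $\xi$ collect these uniform variables and the auxiliary randomness of the estimator. Its law does not depend on $\omega$. Let $Y_1,Y_2,\dots$ be independent draws from $\mu_\omega$, independent of $\xi$, and let $\mathcal F_n:=\sigma(\xi,Y_1,\dots,Y_n)$. Then $N$ and $S$ are fixed measurable functions of $(\xi,Y_1,Y_2,\dots)$, the variable $N$ is a stopping time for $(\mathcal F_n)$, and $S\ind\{N\le n\}$ is $\mathcal F_n$-measurable.

Suppose, for a contradiction, that for every $\omega\in\Omega$ we have $\E_\omega[S]=\psi(\omega)$ and
\[
\Phi(\omega):=\E_\omega[N]+\E_\omega[|S|^s]<\infty .
\]

\paragraph{Uniform bounds on a cylinder.}
By monotone convergence, $\Phi=\sup_n\Phi_n$, where
\[
\Phi_n(\omega):=\E_\omega\big[\min(N,n)+\min(|S|^s,n)\ind\{N\le n\}\big].
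\]
Each $\Phi_n$ is the expectation of a bounded function of $(\xi,Y_1,\dots,Y_n)$. The map $\omega\mapsto\mu_\omega$ is continuous in total variation, so $\Phi_n$ is continuous. The sets $\{\Phi\le C\}$, $C=1,2,\dots$, are therefore closed, and they cover $\Omega$. By Baire's theorem, one of them has non-empty interior. Thus there are $C\geq1$, $j_1\ge j_0$ and a cylinder $\Omega'$, obtained by fixing the first $j_1$ coordinates, such that $\Phi\le C$ on $\Omega'$.

Let $\nu$ be the law on $\Omega'$ under which the free coordinates are independent fair bits. For $j>j_1$, the map $\omega\mapsto\omega^j$ preserves $\Omega'$ and $\nu$.

\paragraph{Two-point comparisons.}
Fix $\omega\in\Omega'$ and $j>j_1$. Take independent pairs $(Y_i,Y_i')$, independent of $\xi$, with marginals $\mu_\omega$ and $\mu_{\omega^j}$ and with $\Prob(Y_i\ne Y_i')=\epsilon_j$. Run the estimator on both sequences with the same $\xi$, obtaining $(N,S)$ and $(N',S')$. Outside the event
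\[
E:=\{Y_i\ne Y_i'\text{ for some }i\le N\}
\]
the two runs coincide, so $S=S'$. The event $\{N\ge i\}$ belongs to $\mathcal F_{i-1}$ and is independent of $(Y_i,Y_i')$. Hence
\[
\Prob(E)\le\sum_{i\geq1}\Prob(N\ge i)\,\epsilon_j\le C\epsilon_j .
\]
For any $t>0$ we have $|S|\le t+(|S|-t)_+$, and likewise for $S'$. Unbiasedness and \eqref{eq:separation} then give
\[
\frac{\epsilon_jx_j}{2\bar c}\le\E\big[(|S|+|S'|)\ind_E\big]
\le2tC\epsilon_j+\E_\omega[(|S|-t)_+]+\E_{\omega^j}[(|S|-t)_+].
\]
Choose $t=bx_j$ with $b:=1/(8C\bar c)$, so that $2tC\epsilon_j=\epsilon_jx_j/(4\bar c)$. Integrating over $\omega$ with respect to $\nu$ yields
\begin{equation}\label{eq:scale}
\epsilon_jx_j\le8\bar c\int\E_\omega\big[(|S|-bx_j)_+\big]\,\nu(d\omega),\qquad j>j_1 .
\end{equation}

\paragraph{Summation over scales.}
Since $s>1$ and $x_{j+1}\ge2x_j$ for $j>j_1$, we have for all $y\ge0$
\[
\sum_{j>j_1}x_j^{s-1}(y-bx_j)_+\le y\sum_{j>j_1:\,x_j<y/b}x_j^{s-1}\le\frac{b^{1-s}}{1-2^{1-s}}\,y^s .
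\]
Multiplying \eqref{eq:scale} by $x_j^{s-1}$ and summing, we obtain
\[
\sum_{j>j_1}\epsilon_jx_j^s\le c\int\E_\omega[|S|^s]\,\nu(d\omega)\le cC<\infty .
\]
This contradicts \eqref{eq:diverge}. \qed

\subsection{Proof of Proposition \ref{prop:mixing}}\label{app:mixing}

The coupling inequality gives $\tv{\pi_j-\pi_{j-1}}\le\Prob(\tau>j)$. These bounds are summable, so $\pi_n$ converges in total variation, and $\tv{\pi_n-\pi}\le\rho(n)$.

Fix $n\ge0$ and let $j\ge1$. Conditionally on $(Z_j,\tilde Z_{j-1})$, the pair $(Z_{j+n},\tilde Z_{j+n-1})$ is a coupling of $P^n(Z_j,\cdot)$ and $P^n(\tilde Z_{j-1},\cdot)$. Its components agree when $\tau\le j+n$. Therefore
\begin{equation}\label{eq:condcoupling}
\E\Big[\tv{P^n(Z_j,\cdot)-P^n(\tilde Z_{j-1},\cdot)}\Big]\le\Prob(\tau>j+n).
\end{equation}
Let $\beta_t:=\int\pi_t(dz)\tv{P^n(z,\cdot)-\pi}$. Since $Z_j\sim\pi_j$ and $\tilde Z_{j-1}\sim\pi_{j-1}$, the triangle inequality and \eqref{eq:condcoupling} give $\beta_j\le\beta_{j-1}+\Prob(\tau>j+n)$. Thus $\beta_t\le\beta_0+\rho(n)$ for all $t$.

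It remains to bound $\beta_0$. The variable $Z_1$ is independent of $\tilde Z_0$, and the mean of the random measure $P^n(Z_1,\cdot)$ is $\pi_{n+1}$. By convexity of the total variation distance and \eqref{eq:condcoupling} with $j=1$,
\[
\E\Big[\tv{\pi_{n+1}-P^n(\tilde Z_0,\cdot)}\Big]\le\Prob(\tau>n+1).
\]
Hence $\beta_0\le\Prob(\tau>n+1)+\rho(n+1)=\rho(n)$. \qed

\subsection{Proof of Theorem \ref{thm:efficiency}}\label{app:efficiency}

In this subsection the constants $c$ do not depend on $k$, $m$ or $J$. For probability measures $\Lambda,\Lambda'$ and $u>1$, H\"older's inequality with respect to the measure $|\Lambda-\Lambda'|$ gives
\begin{equation}\label{eq:holder}
|\Lambda(F)-\Lambda'(F)|\le2\max\{\Lambda(|F|^u),\Lambda'(|F|^u)\}^{1/u}\,\tv{\Lambda-\Lambda'}^{1-1/u}.
\end{equation}
By Assumption~\ref{ass:tail}, $\rho(n)\le c(n+1)^{1-\kappa}$. As $(\kappa-1)(1-2/p)>1$, we can fix $r\in(2,p)$ such that
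\begin{equation}\label{eq:summable}
\sum_{n\ge0}\rho(n)^{1-2/r}<\infty .
\end{equation}
Write $|f|_r:=\sup_t\pi_t(|f|^r)^{1/r}$. The next lemma combines Proposition~\ref{prop:mixing} with the standard covariance inequality for mixing sequences.

\begin{lem}\label{lem:mse}
Let $|f|_r<\infty$ and $\bar f:=f-\pi(f)$. For all $t,n\ge0$,
\begin{equation}\label{eq:cov}
\big|\E[\bar f(Z_t)\bar f(Z_{t+n})]\big|\le16\,|f|_r^2\,\rho(n)^{1-2/r}.
\end{equation}
Consequently, $\E[(A_\ell(f)-\pi(f))^2]\le c|f|_r^2/|I_\ell|$ for all $\ell\ge0$, with $c$ independent of $f$ and $\ell$.
\end{lem}

\begin{proof}
Convergence in total variation and monotone convergence give $\pi(|f|^r)^{1/r}\le|f|_r$. So the $L^r$ norm of $\bar f$ is at most $2|f|_r$ under $\pi$ and under every $\pi_t$. Apply \eqref{eq:holder} with $u=r/2$ and $F(z,z')=\bar f(z)\bar f(z')$, taking for $\Lambda$ the law of $(Z_t,Z_{t+n})$ and $\Lambda'=\pi_t\otimes\pi$. We have $\Lambda'(F)=0$. By the Cauchy--Schwarz inequality, the $L^u$ norm of $F$ is at most $4|f|_r^2$ under both measures. Proposition~\ref{prop:mixing} gives $\tv{\Lambda-\Lambda'}\le2\rho(n)$. This proves \eqref{eq:cov}. The last claim follows by expanding the square and using \eqref{eq:summable}.
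\end{proof}

\paragraph{The randomized term.}
By \eqref{eq:excess}, $|e_\ell|_r^2\le ca_\ell^{-\varepsilon}$ with $\varepsilon:=2(p-r)/r>0$. For $\ell\geq1$, both $I_\ell$ and $I_{\ell-1}$ have at least $2^{\ell-2}M$ elements. Centring both averages in $R_\ell$ at $\pi(e_\ell)$ and applying Lemma~\ref{lem:mse}, we get
\[
\E[R_\ell^2]\le\frac{c\,a_\ell^{-\varepsilon}}{2^\ell M}.
\]
With $y_\ell:=\log_2n_\ell=\ell+\log_2(m+1)$, identity \eqref{eq:Rmoment} yields
\begin{equation}\label{eq:Rsmall}
M\,\E[R^2]\le c\sum_{\ell\ge1}y_\ell^2\,2^{-\varepsilon\sqrt{y_\ell}}\le c\sum_{\ell\ge1}y_\ell^{-2}.
\end{equation}
The right-hand side is finite for every $m$ and tends to zero as $m\to\infty$.

\paragraph{The clipped term.}
Fix $\delta\in(0,1]$ with $2+2\delta<\kappa$, so that $\E[\tau^{2+2\delta}]<\infty$. The clipping function satisfies $a(x)\le cx^{\delta/2}$ for $x\ge1$. By \eqref{eq:Bbound}, $\E[B^2]\le\E[\Gamma^2]<\infty$ for all $k\le m$. Together with \eqref{eq:Rsmall}, Lemma~\ref{lem:unbiased} and \eqref{eq:cost}, this proves part (i).

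In the setting of part (ii) we have $M/m\to1$, so we may assume that $m+1\le2M$. Let $x:=\max(\tau,M)$. Then $\min(1,\tau/M)=\tau/x\le(\tau/x)^\delta$, and
\[
|B|\le2\tau(\tau/x)^\delta a(8x)\le c\,\tau^{1+\delta}x^{-\delta/2}\le c\,\tau^{1+\delta}M^{-\delta/2}.
\]
The copies $B^{(j)}$ are independent, so
\begin{equation}\label{eq:Bsmall}
M\,\Var\Big[\frac1J\sum_{j=1}^JB^{(j)}\Big]\le\frac{cM^{1-\delta}}{J}\le cM^{-\delta}\log m\longrightarrow0 .
\end{equation}

\paragraph{The ergodic average.}
Let $\bar h:=h-\pi(h)$ and $\chi_n:=\mathrm{Cov}_\pi(h(Z_0),h(Z_n))$. The law of $(Z_t,Z_{t+n})$ is within total variation distance $\rho(t)$ of its stationary counterpart. So \eqref{eq:holder}, with $u=r/2$ and with $u=r$ respectively, gives
\begin{equation}\label{eq:transient}
\big|\E[\bar h(Z_t)\bar h(Z_{t+n})]-\chi_n\big|\le c\rho(t)^{1-2/r},\qquad|\pi_t(\bar h)|\le c\rho(t)^{1-1/r}.
\end{equation}
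Both bounds are summable in $t$. Letting $t\to\infty$ in \eqref{eq:cov} shows that $\sum_n|\chi_n|<\infty$. Next,
\[
M\,\E[A_0(\bar h)^2]=\sum_{n=0}^{M-1}(2-\ind\{n=0\})\,\frac1M\sum_{t=k}^{m-n}\E[\bar h(Z_t)\bar h(Z_{t+n})].
\]
For fixed $n$, the inner average tends to $\chi_n$ as $M\to\infty$, uniformly in $k$, by \eqref{eq:transient}. By \eqref{eq:cov} it is bounded by $c\rho(n)^{1-2/r}$. Dominated convergence gives $M\,\E[A_0(\bar h)^2]\to V_{\mathrm{as}}$. The second bound in \eqref{eq:transient} gives $|\E[A_0(\bar h)]|\le c/M$. Hence $M\,\Var[A_0(h)]\to V_{\mathrm{as}}$.

\paragraph{Conclusion.}
By \eqref{eq:Rsmall}, \eqref{eq:Bsmall} and the triangle inequality for standard deviations, $M\,\Var[G^J_{k:m}]\to V_{\mathrm{as}}$. The expected cost of $G^J_{k:m}$ is $\E[T]+(J-1)\E[2\tau-1]$, which equals $m(1+o(1))$ by \eqref{eq:cost} and because $J=o(m)$. Since $M/m\to1$, part (ii) follows. \qed

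\subsection{Proof of Proposition \ref{prop:drift}}\label{app:drift}

For $n\geq1$ let $\bar W_n:=W(Z_n)+W(\tilde Z_{n-1})$ and $F_n:=|h(Z_n)|^p+|h(\tilde Z_{n-1})|^p$, and set $\Sigma:=\sum_{n=1}^{\tau-1}F_n$. We first bound $\E[\Sigma]$ by the usual comparison argument \citep[Chapter~14]{meyn2009}. The event $\{\tau>n\}$ is determined by the pairs $(Z_i,\tilde Z_{i-1})$ with $i\le n$, so the drift inequality gives
\[
\E[\bar W_{n+1}\ind\{\tau>n+1\}]+\E[F_n\ind\{\tau>n\}]\le\E[\bar W_n\ind\{\tau>n\}]+2b\,\Prob(\tau>n).
\]
Since $\E[\bar W_1]\le2\pi_0(W)+b<\infty$, summing over $n$ yields $\E[\Sigma]\le\E[\bar W_1]+2b\,\E[\tau]<\infty$.

H\"older's inequality for finite sums gives
\[
Q:=\sum_{n=1}^{\tau-1}|\Delta_n(h)|\le(2\tau)^{1-1/p}\,\Sigma^{1/p}.
\]
As $1/s_\star=(1-1/p)/\kappa+1/p$, a second application of H\"older's inequality gives
\[
\E[Q^{s_\star}]^{1/s_\star}\le\E[(2\tau)^\kappa]^{(1-1/p)/\kappa}\;\E[\Sigma]^{1/p}<\infty .
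\]
We have $|H_{k:m}|\le|A_0(h)|+Q$ and $s_\star<p$, so the moment bound follows. Finally, by dominated convergence with dominating variable $Q$,
\[
\E[H_{k:m}]=\E[A_0(h)]+\lim_{t\to\infty}\sum_{n=1}^tw_0(n)\{\pi_n(h)-\pi_{n-1}(h)\}=\lim_{t\to\infty}\pi_t(h)=\pi(h).
\]
This completes the proof. \qed

\end{document}
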